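# Transformers are optimal metalearners for linear classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A metalearner uses earlier tasks to learn a new task from fewer examples. Magen and Vardi (2025) showed that a linear transformer trained by gradient descent is an almost optimal metalearner for Gaussian mixtures whose means lie in an unknown $k$-dimensional subspace of $\mathbb R^d$. The exponent in their error bound is at best the square root of the optimal one, and it never exceeds $\sqrt k$. We prove that the same transformer attains the optimal exponent. With $M$ in-context examples of signal strength $\tilde R$, its error is $\exp(-\Omega(\tilde R^2\wedge M\tilde R^4/k))$, for every $k$ and every test task in the subspace. As the number of training tasks grows, the normalized weight matrix approaches the projection onto the subspace in operator norm, and the exponent matches that of the Bayes rule with known subspace, including its leading constant. We also determine how much pretraining this model needs. With $N$ examples per task and training signal strength $R$, the number of tasks required is of order $\frac{dk}{R^2}\big(1+\frac{d}{NR^2}\big)$. These results hold whenever $R^2$, $NR^4/k$ and $d/R^2$ are at least polylogarithmic in the number of tasks.

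## 1 Introduction

A pretrained transformer can often solve a new task from a few labeled examples placed in its prompt, with its weights held fixed. This ability, known as *in-context learning* (ICL), is a form of *metalearning* [3]: pretraining extracts what the tasks have in common, so the prompt only has to identify what is particular to the new task.

**Metalearning Objective.** We study binary classification tasks that share an unknown linear representation. The learner is trained on $B$ tasks with $N$ examples each, and then classifies a query from a fresh task using $M$ labeled examples. Our benchmark is the *oracle*, the best possible learner that is told the representation.

Magen and Vardi [13] compared a trained linear transformer with this benchmark. In their model, each task is a mixture of two Gaussians whose means lie in a shared $k$-dimensional subspace. The means have norm $R$ during training and $\tilde R$ at test time. The error of the oracle decays exponentially in

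$$\mathcal I:=\tilde R^2\wedge\frac{M\tilde R^4}{k}.$$

For $N\gtrsim d/R^2$ and with probability $1-\delta$, their main theorem bounds the error of the transformer by

$$6\exp\left(-\frac{c}{\log^2(B/\delta)}\sqrt{\Big(1\wedge\frac{BR^2}{dk}\Big)\,(k\wedge\mathcal I)}\right).\tag{1}$$

This is nearly optimal for a constant target error and large $k$. For small errors there is a gap between $\sqrt{\mathcal I}$ and $\mathcal I$, and for small $k$ the bound gives nothing. They asked whether the transformer can reproduce the oracle exactly, and how $B$ trades off against $N$. We therefore consider the following question.

> *Does a trained transformer attain the error exponent of a learner that knows the representation, and how much pretraining does this take?*

### 1.1 Our contribution

We keep the data model, architecture and training procedure of [13]. Define

$$B^*:=\frac{dk}{R^2}\Big(1+\frac{d}{NR^2}\Big).$$

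- **The optimal exponent.** For $B\ge CB^*$, the error is at most $2e^{-c\mathcal I}$. This removes the square root, the logarithmic factor and the ceiling $k$ from (1). The bound holds for each test task in the subspace, rather than on average.
- **Recovery of the oracle.** As $B/B^*\to\infty$, the normalized weight matrix converges in operator norm to the projection onto the subspace. The error is then at most $(\text{oracle error})^{1-o(1)}$, uniformly in $M$ and $\tilde R$.
- **The tradeoff between tasks and examples.** We allow $N$ far below $d/R^2$, and we prove that the threshold $B^*$ is tight for this transformer up to an absolute constant.

These results need $R^2\gtrsim\log^5(B/\delta)$, whereas (1) needs $R^2\gtrsim\log(B/\delta)$. Under the weaker condition we do not obtain the optimal exponent. We do still remove the logarithmic factor from (1) and relax its condition on $N$, so (1) is improved throughout its range.

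### 1.2 Related Work

**In-context learning.** The experiments of Garg et al. [8] led to a theory of linear attention for regression, including training guarantees [26] and task complexity bounds [24]. For Gaussian mixtures, Shen et al. [17] studied the convergence of training. Frei and Vardi [7] introduced the max-margin analysis, for $k=d$ and $R\gtrsim\sqrt d$. Yoon and Yun [25] recently extended it to many classes. The analyses in [7, 13, 25] use only the trace and Frobenius norm of the weights, and their sample bounds are quadratic in $\log(1/\varepsilon)$ for target error $\varepsilon$.

Kumano [11] proved convergence to the robust Bayes error for adversarially trained deep linear transformers, with dimension-dependent constants. Rysmakhanov et al. [16] derived asymptotic predictions for a logistic teacher with order $d^2$ prompts. They also used rotation invariance to show that the population minimizer is isotropic.

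**Metalearning.** Algorithms designed to learn a shared linear representation are analyzed in [20]. In-context *regression* with low-dimensional task structure is studied in [15, 19]. The closest work to ours is [13].

**Implicit regularization.** Gradient descent on separable data converges in direction to the max-margin solution [18]. Sharp non-asymptotic analyses of this solution often show that every example is a support vector, which gives a closed form [6, 10, 23]. In our setting most tasks are not support vectors when $B$ is large. We use the nearest-point formulation of the max-margin problem [4], leave-one-out comparisons in the spirit of [21], and the cone argument from sparse recovery [5]. Lemma B.2 is a variant of the restricted isometry theorem of Adamczak et al. [2].

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle U,V\rangle=\operatorname{tr}(U^\top V)$. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $\Phi$ is the standard normal distribution function. The letters $C,c$ denote positive absolute constants that may change from line to line.

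### 2.1 Data Generation Setting

Fix $P\in\mathbb R^{d\times k}$ with orthonormal columns. Let $\Pi=PP^\top$ and $\Pi^\perp=I_d-\Pi$. We call the range of $P$ *the subspace*. An example from the task with mean $\mu$ is a pair $(x,y)$ with $x=y\mu+z$, where $y$ is a uniform sign and $z\sim\mathsf N(0,I_d)$. All means, labels and noise vectors are independent.

**Assumption 2.1 (training tasks).** For each $\tau\in[B]$, the mean $\mu_\tau$ is uniform on the sphere of radius $R$ in the subspace. We observe $N+1$ examples $(x_{\tau,i},y_{\tau,i})$ from this task.

**Assumption 2.2 (test task).** The mean $\mu$ is uniform on the sphere of radius $\tilde R$ in the subspace. We draw $M+1$ examples $(x_i,y_i)$ and hide the last label.

### 2.2 Attention Model & Tokenization

A prompt is the matrix $E$ with columns $(x_1,y_1),\dots,(x_M,y_M),(x_{M+1},0)$. In the convex parameterization of linear attention [7, 13, 24], the prediction is

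$$\hat y(E;W)=\hat\mu^\top Wx_{M+1},\qquad\hat\mu=\frac1M\sum_{i=1}^My_ix_i,$$

where $W\in\mathbb R^{d\times d}$ is trained. Let $\operatorname{err}_\mu(W)=\mathbb P(y_{M+1}\hat y(E;W)\le0\mid\mu)$, and let $\operatorname{err}(W)$ be its average over $\mu$.

### 2.3 Gradient Descent & Implicit Bias

Let $E_\tau$ be the prompt formed from training task $\tau$. Training runs gradient descent on $\frac1B\sum_\tau\ell(y_{\tau,N+1}\hat y(E_\tau;W))$, where $\ell$ is the logistic or exponential loss.

**Theorem 2.3 (Soudry et al. [18]).** *If the problem*

$$W_{\rm MM}:=\arg\min\big\{\|U\|_F:\ y_{\tau,N+1}\hat y(E_\tau;U)\ge1\ \text{ for all }\tau\in[B]\big\}\tag{2}$$

*is feasible and the step size is small enough, then the iterates converge in direction to $W_{\rm MM}$.*

### 2.4 The Information-Theoretic Benchmark

**Remark 2.4.** No learner has average error below $\operatorname{err}^*:=\operatorname{err}(\Pi)$, even if it knows $P$. Moreover, $\operatorname{err}_\mu(\Pi)=\operatorname{err}^*$ for every test mean $\mu$, and

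$$\Phi(-\tilde R)\le\operatorname{err}^*\le\tfrac12,\qquad ce^{-C\mathcal I}\le\operatorname{err}^*\le2e^{-c\mathcal I}.$$

These facts are known (see [9, 13]). Appendix A gives a short proof.

## 3 Main Result

Let $B\ge2$ and $\delta\in(0,1)$, and set

$$L=\log\frac{eB}{\delta},\qquad\nu^2=\frac1{R^2}+\frac{k}{NR^4},\qquad\rho=1\wedge\frac B{B^*},\qquad\eta=\frac{B^*}B+\nu L^{3/2}.$$

Up to a constant, $\nu^{-2}$ is the exponent of the oracle on a training prompt.

**Assumption A.** For a sufficiently large absolute constant $C_0$:

- **(A1)** $R^2\le d/(C_0L^2)$.
- **(A2)** $\nu^{-2}\ge C_0L^5$.

We write **(A2′)** for the weaker condition $\nu^{-2}\ge C_0L$. The assumptions of [13] imply (A1) and (A2′).

**Theorem 3.1.** *Suppose that (A1) and (A2) hold. With probability at least $1-\delta$ over the training tasks, problem (2) is feasible and the following hold for all $M\ge1$ and $\tilde R>0$.*

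**(a)** *A positive multiple $V$ of $W_{\rm MM}$ satisfies*

$$\|V-\Pi\|\le C(\sqrt\eta+\eta),\qquad\|V-\Pi\|_F\le C\sqrt{k\eta}.$$

**(b)** *If $B\ge C_0B^*$, then every $\mu$ of norm $\tilde R$ in the subspace satisfies*

$$\operatorname{err}_\mu(W_{\rm MM})\le(\operatorname{err}^*)^{1-C\eta^{1/6}}\le2\exp\Big(-c\Big(\tilde R^2\wedge\frac{M\tilde R^4}k\Big)\Big).$$

**(c)** *Whatever the ratio $B/B^*$,*

$$c\exp\Big(-C\Big(\tilde R^2\wedge\frac{\rho M\tilde R^4}k\Big)\Big)\le\operatorname{err}(W_{\rm MM})\le2\exp\Big(-c\rho\Big(k\wedge\tilde R^2\wedge\frac{M\tilde R^4}k\Big)\Big).$$

**Theorem 3.2.** *Suppose only that (A1) and (A2′) hold. With probability at least $1-\delta$, problem (2) is feasible and, for all $M$ and $\tilde R$,*

$$\operatorname{err}(W_{\rm MM})\le2\exp\big(-c\sqrt{\rho\,(k\wedge\mathcal I)}\big).$$

We note several consequences.

- Every learner needs $\tilde R^2\gtrsim\log(1/\varepsilon)$ to reach a small error $\varepsilon$. Under this condition, part (b) shows that $M=O(1\vee k\tilde R^{-4}\log(1/\varepsilon))$ examples suffice, which matches the oracle. Bound (1) requires order $k\tilde R^{-4}\log^2(1/\varepsilon)\log^4(B/\delta)$ examples, as well as $k\wedge\tilde R^2\gtrsim\log^2(1/\varepsilon)\log^4(B/\delta)$.
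- By (A2), $\eta\le B^*/B+1/L$. Hence $\eta\to0$ along any sequence of instances satisfying Assumption A with $B/B^*\to\infty$. In this limit the transformer projects onto the subspace and classifies with the sample mean. This answers the first question of [13] in the regime of Assumption A.
- By part (c), a small error $\varepsilon$ requires $M\gtrsim(1\vee B^*/B)\,k\tilde R^{-4}\log(1/\varepsilon)$. When $\tilde R^4\le k$, the transformer therefore matches the oracle's sample complexity only if $B\gtrsim B^*$.
- The formula for $B^*$ gives the tradeoff between $B$ and $N$. For $N\le d/R^2$ only the product matters, and the threshold is $BN\asymp d^2k/R^4$. Increasing $N$ beyond $d/R^2$ saves at most a constant factor in $B$. The only restriction on $N$ is $N\gtrsim kL^5/R^4$.

## 4 Proof Sketch

After rescaling, task $\tau$ gives a rank-one matrix $X_\tau$ with mean $\Pi$. The solution $W_{\rm MM}$ is proportional to the point $w=\sum_\tau p_\tau X_\tau$ of smallest norm in the convex hull of these matrices. Write $w=\alpha\Pi+\Delta$ with $\langle\Delta,\Pi\rangle=0$.

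**The Frobenius norm.** All the $X_\tau$ have nearly the same component along $\Pi$. Comparing $w$ with their average gives $\alpha\approx1$ and $\|\Delta\|_F^2\lesssim k\eta$. This argument is enough for Theorem 3.2. It does not exclude that $w$ vanishes on some directions of the subspace, or has a singular value as large as $\sqrt{k\eta}$. These possibilities cause the ceiling and the square root in (1).

**Few support vectors.** We measure how much each task violates the margin of the solution trained without it. The total violation is bounded because $\sum_\tau p_\tau=1$. On the other hand, the Gaussian noise in the query makes a constant fraction of the violations sizeable. So $p$ is sparse, and a restricted isometry bound makes $w$ stable under perturbations of the data.

**The operator norm.** By symmetry, $\Delta$ is small in any fixed direction with constant probability. By concentration of measure, with overwhelming probability the training set is close to another training set for which this happens. Stability transfers the conclusion, and a union bound covers all directions. The stability estimate has a second-order term involving $\|\Delta\|$ itself. To absorb it, we split the subspace into a large constant number of blocks and take a net in each block.

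## 5 Conclusion and Future Directions

The max-margin linear transformer learns the projection onto the shared subspace and attains the Bayes error exponent, and order $B^*$ tasks are necessary and sufficient for it to match the oracle up to constants.

We do not know whether Theorem 3.1 holds under (A2′), and our analysis does not cover the regime $R^2\gtrsim d$ of [7]. Our lower bound on $B$ is specific to $W_{\rm MM}$. The training loss uses one query per task, and other metalearners may need fewer tasks.

## Appendix A. Proof of Remark 2.4

The standard facts (F1)–(F4) used below are stated in Appendix C. We also use that a probability bounded by $Ce^{-ct}$ is bounded by $2e^{-c't}$ for another absolute constant $c'$.

Given $P$, the training tasks are independent of the test task. Since $\|\mu\|$ is fixed, the posterior probability of $y_{M+1}=\pm1$ is proportional to $\mathbb E_\mu\exp\langle\mu,M\hat\mu\pm x_{M+1}\rangle$. This is an increasing function of $\|\Pi(M\hat\mu\pm x_{M+1})\|$, so the Bayes rule is the sign of $\hat\mu^\top\Pi x_{M+1}$. Its error is at most $1/2$, and by rotation invariance it does not depend on the direction of $\mu$.

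For any matrix $V$ and independent standard Gaussian vectors $z,z'$,

$$y_{M+1}\hat y(E;V)\overset{d}{=}\mu^\top V\mu+\mu^\top Vz'+M^{-1/2}z^\top V\mu+M^{-1/2}z^\top Vz'.\tag{3}$$

For $V=\Pi$, the first term is $\tilde R^2$ and the next two are Gaussian with variance at most $\tilde R^2$. Applying (F2) to the last term gives $\operatorname{err}^*\le2e^{-c\mathcal I}$.

Conditioning on $\hat\mu$ gives $\operatorname{err}^*=\mathbb E\,\Phi(-\langle\hat\mu,\mu\rangle/\|\Pi\hat\mu\|)\ge\Phi(-\tilde R)$. Together with Lemma B.10 for $V=\Pi$, this gives $\operatorname{err}^*\ge ce^{-C\mathcal I}$. ∎

## Appendix B. Proofs for Section 3

### B.1 Notations

We assume (A1) and (A2′) throughout. The constants $C,c$ do not depend on $C_0$, provided $C_0$ is large enough.

Multiply the training features by $\sqrt k/R$. The context mean and the signed query of task $\tau$ become

$$a_\tau=u_\tau+s_ag_\tau,\qquad b_\tau=u_\tau+s_bh_\tau,\qquad s_b=\frac{\sqrt k}R,\qquad s_a=\frac{s_b}{\sqrt N}.$$

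Here $u_\tau$ is uniform on the sphere of radius $\sqrt k$ in the subspace, $g_\tau$ and $h_\tau$ are standard Gaussian in $\mathbb R^d$, and all are independent. We call $Z=(u_\tau,g_\tau,h_\tau)_{\tau\le B}$ the *sample*.

| Symbol | Definition |
|---|---|
| $X_\tau$, $\xi_\tau$ | $a_\tau b_\tau^\top$, $\ \langle X_\tau,\Pi\rangle$ |
| $\mathbf A$, $\mathbf B$ | matrices with columns $a_\tau$, $b_\tau$ |
| $\sigma_a^2$, $\sigma_b^2$ | $1+s_a^2$, $\ 1+s_b^2$ |
| $r_a^2$, $r_b^2$ | $k+s_a^2d$, $\ s_b^2d$ |
| $D$ | $r_a^2r_b^2=kB^*$ |
| $\gamma$, $\eta_0$ | $\nu\sqrt L$, $\ B^*/B+\gamma$ |
| $\lambda$, $\beta$ | $\sqrt\eta+\eta$, $\ \sqrt{2/C_0}$ |

Note that $\mathbb EX_\tau=\Pi$ and $\eta=B^*/B+\gamma L\ge\eta_0$. The definitions and assumptions give

$$s_b\sigma_a=\sqrt k\,\nu,\quad k\sigma_a^2\le r_a^2,\quad s_b^2L\le k/C_0,\quad r_b^2\ge C_0kL^2,\quad\sqrt D\ge kL.\tag{4}$$

We distinguish two cases.

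- **Case I:** $k\ge R^2$. Then $\sigma_b^2\le2s_b^2$. Set $Q=I_d$ and $\omega=1$.
- **Case II:** $k<R^2$. Then $\sigma_a^2\le\sigma_b^2\le2$. Set $Q=\Pi^\perp$ and $\omega=L^{-1/2}$.

In both cases $Q$ has rank at least $d/2$, and

$$k\sigma_b^2\le2\omega^4r_b^2,\qquad\sigma_b\sqrt L\le\beta\omega r_b,\qquad\omega^2L\le k.\tag{5}$$

We write *w.h.p.* for "with probability at least $1-e^{-10L}$". Any $O(B)$ estimates that each fail with probability $e^{-CL}$ hold together w.h.p. if $C$ is large.

### B.2 Properties of the training set

**Lemma B.1.** *W.h.p., for all $\tau$,*

$$cr_a\le\|a_\tau\|\le Cr_a,\qquad cr_b\le\|Qb_\tau\|\le\|b_\tau\|\le Cr_b,\qquad|\xi_\tau-k|\le Ck\gamma,$$

$$c\sqrt k\sigma_a\le\|\Pi a_\tau\|\le C\sqrt k\sigma_a,\qquad\|\Pi b_\tau\|\le C\sqrt k\sigma_b,\qquad\|\Pi g_\tau\|\vee\|\Pi h_\tau\|\le C\sqrt{k+L},$$

*and $\|\sum_\tau(X_\tau-\Pi)\|_F\le C\sqrt{BD}$.*

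*Proof.* We omit the index $\tau$. Gaussian concentration gives $|\langle u,g\rangle|\vee|\langle u,h\rangle|\le C\sqrt{kL}$ and the bounds on $\Pi g$ and $\Pi h$. Since $d\ge C_0L$, it also gives $\|g\|^2\asymp\|h\|^2\asymp\|Qh\|^2\asymp d$.

By (4), the cross terms $2s_a\langle u,g\rangle$ and $2s_b\langle u,h\rangle$ are at most $k/2$ in absolute value. Expanding the squared norms proves the norm bounds, except for the lower bound on $\|\Pi a\|$. For that bound, use $\|\Pi a\|^2\ge k/2+s_a^2\|\Pi g\|^2$. This suffices if $s_a\le1$. If $s_a>1$, then $k>R^2\ge C_0L$, so also $\|\Pi g\|^2\ge k/2$.

Next,

$$\xi=k+s_a\langle u,g\rangle+s_b\langle\Pi a,h\rangle.\tag{6}$$

As $h$ is independent of $a$, this gives $|\xi-k|\le Cs_b\sigma_a\sqrt{kL}=Ck\gamma$.

Finally, $X-\Pi=(uu^\top-\Pi)+s_agu^\top+s_bah^\top$. We sum each term over $\tau$. By the bounded differences inequality, the first sum has Frobenius norm at most $Ck\sqrt{BL}$. The other two sums are Gaussian given the $u_\tau$ and the $a_\tau$ respectively. Their norms are at most $Cs_a\sqrt{Bk(d+L)}$ and $Cs_br_a\sqrt{B(d+L)}$. By (4), all three bounds are at most $C\sqrt{BD}$. ∎

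**Lemma B.2.** *W.h.p., for all $e\in\mathbb R^B$,*

$$\Big\|\sum_\tau e_\tau(X_\tau-\Pi)\Big\|_F\ge c\sqrt D\,\|e\|-C\sqrt k\,\nu L\,\|e\|_1.$$

*Proof.* It suffices to prove the bound for $Y_\tau=(X_\tau-\Pi)Q$. In Case II, $Y_\tau=s_ba_\tau(\Pi^\perp h_\tau)^\top$. In both cases, (F2) gives $\psi\le C\sigma_as_b=C\sqrt k\nu$ such that

$$\mathbb E\exp(|\langle Y_\tau,U\rangle|/\psi)\le2\qquad\text{whenever }\|U\|_F\le1.$$

By Lemma B.1 and $D\ge C_0k$, we may assume $c\sqrt D\le\|Y_\tau\|_F\le C\sqrt D$.

Let $n=\lceil C_1B\rceil$ for a large absolute constant $C_1$. Consider a sequence of $r$ distinct indices $\tau_j$ and coefficients $c_j\in n^{-1}\mathbb Z\cap[-1,1]$. Put

$$S_j=\sum_{i\le j}c_iY_{\tau_i},\qquad\chi_j=|\langle Y_{\tau_j},S_{j-1}\rangle|/\|S_{j-1}\|_F,$$

with $\chi_j=0$ if $S_{j-1}=0$. Successive conditioning gives $\mathbb E\exp(\sum_{j\le r}\chi_j/\psi)\le2^r$. There are at most $(B(2n+1))^r\le e^{CLr}$ sequences of length $r$. So w.h.p. every sequence of every length $r$ satisfies

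$$\sum_{j\le r}\chi_j\le C\psi Lr.\tag{7}$$

Now let $\|e\|=1$, and round its entries toward zero to the grid. This changes $e$ by at most $1/C_1$ in $\ell_1$ norm, and changes $\sum e_\tau Y_\tau$ by at most $C\sqrt D/C_1$. List the rounded entries $c_1,\dots,c_B$ in order of decreasing absolute value. Summation by parts, with (7) applied to every prefix, gives

$$\sum_j|c_j|\chi_j\le\Gamma:=C\psi L\|e\|_1.$$

Let $v^2=\sum_jc_j^2\|Y_{\tau_j}\|_F^2\ge cD$ and $S^*=\max_j\|S_j\|_F$. Expanding $\|S_j\|_F^2$ gives $(S^*)^2\le v^2+2\Gamma S^*$, so $S^*\le v+2\Gamma$. The same expansion gives $\|S_B\|_F^2\ge v^2-2\Gamma(v+2\Gamma)$, so $\|S_B\|_F\ge v-4\Gamma$. For large $C_1$, the rounding error is at most $v/2$. ∎

**Definition B.1.** A sample is *good* if it satisfies the conclusions of Lemmas B.1 and B.2. This has probability at least $1-2e^{-10L}$.

### B.3 Analysis of $W_{\rm MM}$

Let $w$ be the point of least Frobenius norm in the convex hull of the $X_\tau$. An *optimal weight vector* is a probability vector $p$ with $w=\sum p_\tau X_\tau$. Optimality means that

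$$\langle w,X-w\rangle\ge0\quad\text{for every $X$ in the convex hull.}\tag{8}$$

If $w\ne0$, then $U=w/\|w\|_F^2$ satisfies $\langle U,X_\tau\rangle\ge1$ for all $\tau$. Any $U$ satisfying these constraints has $\langle U,w\rangle\ge1$, and hence $\|U\|_F\ge1/\|w\|_F$. So $W_{\rm MM}$ is a positive multiple of $w$.

Write $w=\alpha\Pi+\Delta$ with $\langle\Delta,\Pi\rangle=0$. Define $w_\tau=\alpha_\tau\Pi+\Delta_\tau$ in the same way with task $\tau$ removed.

**Lemma B.3.** *For a good sample, $|\alpha-1|\le C\gamma\le\frac12$ and $\|\Delta\|_F^2\le Ck\eta_0$. The same holds for every $(\alpha_\tau,\Delta_\tau)$. Under (A2), also $\|w\|_F^2\ge ck/\rho$, and every optimal $p$ satisfies $\|p\|^2\le C\eta_0/B^*$.*

*Proof.* The coefficient of $\Pi$ in any point of the convex hull is an average of the numbers $\xi_\tau/k$, so it is within $C\gamma$ of $1$. Let $\bar X=\frac1B\sum X_\tau$, with coefficient $\bar\alpha$. Since $\|w\|_F\le\|\bar X\|_F$,

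$$\|\Delta\|_F^2\le k(\bar\alpha^2-\alpha^2)+\|\bar X-\Pi\|_F^2\le Ck\gamma+CD/B\le Ck\eta_0.$$

Removing one task changes $\sum(X_\tau-\Pi)$ by at most $C\sqrt D$, so the same proof applies to $w_\tau$.

Lemma B.2 with $e=p$ gives

$$c\sqrt D\,\|p\|\le\|w-\Pi\|_F+C\sqrt k\,\nu L.$$

Under (A2) we have $\nu^2L^2\le\gamma$, so the right side is at most $C\sqrt{k\eta_0}$. This bounds $\|p\|$. Since $\|p\|\ge B^{-1/2}$, the same inequality gives $c\sqrt{kB^*/B}\le\|w\|_F+C\sqrt k$. Together with $\|w\|_F\ge\alpha\sqrt k\ge\sqrt k/2$, this proves the lower bound on $\|w\|_F$. ∎

We assume (A2) for the rest of this subsection. Define the leave-one-out violation

$$\zeta_\tau=\|w_\tau\|_F^2-\langle w_\tau,X_\tau\rangle.$$

Since $\Delta_\tau$ is independent of task $\tau$, (F1) gives w.h.p., for all $\tau$,

$$\frac{\|\Delta_\tau^\top a_\tau\|}{\sigma_a}\vee\frac{\|\Delta_\tau b_\tau\|}{\sigma_b}\le C\big(\|\Delta_\tau\|_F+\sqrt L\,\|\Delta_\tau\|\big).\tag{9}$$

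For $k\le2$, the contribution of $u_\tau$ is bounded directly by $\sqrt2\|\Delta_\tau\|$.

**Lemma B.4.** *Every optimal $p$ satisfies $\|w-w_\tau\|_F^2\le p_\tau\zeta_\tau$ for all $\tau$. For a good sample, $\sum_\tau(\zeta_\tau)_+\le CD$.*

*Proof.* Apply (8) first to $w$ and then to $w_\tau$:

$$\|w-w_\tau\|_F^2\le\langle w_\tau,w_\tau-w\rangle=\sum_qp_q\langle w_\tau,w_\tau-X_q\rangle\le p_\tau\zeta_\tau.$$

Using (8) again, for a good sample,

$$\zeta_\tau\le\langle w_\tau,w_\tau-X_\tau\rangle-\langle w,w-X_\tau\rangle=\langle w_\tau-w,\ w_\tau+w-X_\tau\rangle\le C\sqrt{Dp_\tau\zeta_\tau}.$$

Hence $(\zeta_\tau)_+\le CDp_\tau$, and we sum over $\tau$. ∎

**Lemma B.5 (few support vectors).** *With probability at least $0.995$, every optimal $p$ has at most $s:=CB^*\sqrt L/\nu$ nonzero entries.*

*Proof.* If $B\le B^*/\gamma$, then $B\le s$ and there is nothing to prove. Otherwise $\eta_0\le2\gamma$. By Lemma B.4, $p_\tau>0$ implies $\zeta_\tau\ge0$, so it suffices to count these indices.

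Condition on everything except $h_\tau$. Then $\zeta_\tau$ is Gaussian with standard deviation $\varsigma_\tau=s_b\|w_\tau^\top a_\tau\|$. By Lemmas B.1 and B.3 and (9), except with probability $Ce^{-10L}$,

$$\varsigma_\tau\ge s_b\big(c\sqrt k\sigma_a-C\sigma_a\sqrt{k\gamma L}\big)\ge ck\nu.$$

A Gaussian variable $\zeta$ with standard deviation $\varsigma$ satisfies

$$\mathbb P(\zeta\ge0)\le C\,\mathbb P(\zeta\ge\varsigma/\sqrt L)+e^{-10L}.$$

Indeed, if its mean is below $-\varsigma\sqrt{20L}$, then the left side is at most $e^{-10L}$. Otherwise (F4) applies with $r=L^{-1/2}$. Summing over $\tau$ and using Lemma B.4,

$$\mathbb E\#\{\tau:\zeta_\tau\ge0\}\le C\,\mathbb E\#\{\tau:\zeta_\tau\ge ck\nu/\sqrt L\}+C\le\frac{CD\sqrt L}{k\nu}+C\le\frac{CB^*\sqrt L}\nu.$$

The exceptional events contribute at most $CBe^{-10L}\le C$ to each expectation. Markov's inequality finishes the proof. ∎

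Let $p,p'$ be probability vectors, one of which has at most $s$ nonzero entries. The positive and negative parts of $e=p-p'$ have equal mass, and one of them is $s$-sparse. So $\|e\|_1\le2\sqrt s\|e\|$. By (A2), $k\nu^2L^2s=C\nu L^{5/2}D\le CD/\sqrt{C_0}$. Since $\sum e_\tau=0$, Lemma B.2 shows that every good sample satisfies

$$\Big\|\sum_\tau(p_\tau-p'_\tau)X_\tau\Big\|_F\ge c\sqrt D\,\|p-p'\|.\tag{10}$$

**Lemma B.6.** *With probability at least $0.99$, the sample is good and has an $s$-sparse optimal $p$ such that*

- **(R1)** $\sqrt D\,\|p\|_\infty\le C\omega\lambda$;
- **(R2)** $r_a\|\mathbf B\operatorname{diag}(p)\|+\sqrt k\sigma_b\|\mathbf A\operatorname{diag}(p)\|\le C\omega\lambda$;
- **(R3)** $r_a\|\Delta b_\tau\|+\sqrt k\sigma_b\|\Delta^\top a_\tau\|\le C\omega\sqrt D\,(\lambda+\beta\|\Delta\|)$ *for all* $\tau$.

*We call such a sample regular.*

*Proof.* Assume that the sample is good, that $p$ is $s$-sparse, and that (9) holds.

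*(R1).* Apply (10) to $p$ and a weight vector for $w_\tau$, whose $\tau$-th entry is zero. With Lemma B.4, this gives $cDp_\tau^2\le\|w-w_\tau\|_F^2\le p_\tau\zeta_\tau$. Hence

$$\sqrt D\,p_\tau+\|w-w_\tau\|_F\le C(\zeta_\tau)_+/\sqrt D.\tag{11}$$

Moreover,

$$\zeta_\tau=\alpha_\tau(\alpha_\tau k-\xi_\tau)+\|\Delta_\tau\|_F^2-a_\tau^\top\Delta_\tau b_\tau\le Ck\eta_0+|a_\tau^\top\Delta_\tau b_\tau|.$$

We bound the last term w.h.p. by (F2), using $\langle\Delta_\tau,\Pi\rangle=0$.

In Case I, it is at most $C\sigma_a\sigma_bL\|\Delta_\tau\|_F\le Ck\nu L\sqrt{\eta_0}\le Ck\eta_0$.

In Case II, expand it into four terms. First, $|u_\tau^\top\Delta_\tau u_\tau|\le C(k\wedge L)\|\Delta_\tau\|_F$. Each of the other three is at most $Cs_bL\|\Delta_\tau\|_F$. By (4), the total is at most $C\sqrt{kL}\|\Delta_\tau\|_F\le Ck\sqrt{L\eta_0}$.

As $\sqrt D\ge kL$, the right side of (11) is at most $C\omega\lambda$ in both cases. In Case I we also obtain $\|p\|_\infty\le C\eta_0/B^*$.

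*(R2).* Let $\mathbf A_S$ consist of the columns indexed by $S$. Apply (F3) to the $u_\tau$ and the $g_\tau$ separately, with $t=C|S|L$ for each $S$, and also with constant $t$ for $S=[B]$. Do the same for $\mathbf B$. With probability at least $0.999$, all $S\subseteq[B]$ satisfy

$$\|\mathbf A_S\|^2\le C\big(r_a^2+\sigma_a^2(|S|L\wedge B)\big),$$

together with the analogous bound for $\mathbf B_S$. Now $\sum_\tau p_\tau^2a_\tau a_\tau^\top=\int_0^{\|p\|_\infty^2}\mathbf A_{S_t}\mathbf A_{S_t}^\top\,dt$, where $S_t=\{\tau:p_\tau^2>t\}$. Therefore

$$\|\mathbf A\operatorname{diag}(p)\|^2\le C\big(r_a^2\|p\|_\infty^2+\sigma_a^2H\big),\qquad H:=L\|p\|^2\wedge B\|p\|_\infty^2,$$

and likewise for $\mathbf B$. By (4) and (5), the square of the left side of (R2) is at most $C(D\|p\|_\infty^2+\omega^4B^*H)$.

It remains to show $\omega^2B^*H\le C\eta$. Lemma B.3 gives $B^*H\le CL\eta_0$. This suffices in Case II, and in Case I when $\gamma\ge B^*/B$. In the remaining case, $\|p\|_\infty\le C\eta_0/B^*\le C/B$, so $B^*H\le CB^*/B$.

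*(R3).* By (11), $\|\Delta-\Delta_\tau\|_F\le C\omega\lambda$. Then (9) and (5) give

$$\|\Delta b_\tau\|\le C\sigma_b\big(\sqrt{k\eta_0}+\sqrt L(\|\Delta\|+\lambda)\big)+C\omega\lambda r_b\le C\omega r_b(\lambda+\beta\|\Delta\|).$$

The first inequality also holds for $\|\Delta^\top a_\tau\|$, with $\sigma_a,r_a$ in place of $\sigma_b,r_b$. Multiplying it by $\sqrt k\sigma_b$ and using $\sqrt k\sigma_a\le r_a$ and (5) bounds the second term of (R3). ∎

**Lemma B.7 (stability).** *Let $Z$ be good and $Z'$ regular, and use primes for quantities computed from $Z'$. Put*

$$\theta_a=\frac{\omega\|\mathbf A-\mathbf A'\|_F}{r_a},\qquad\theta_b=\frac{\omega\|\mathbf B-\mathbf B'\|_F}{\sqrt k\sigma_b}.$$

*Then*

$$\|\Delta-\Delta'\|_F\le C(\theta_a+\theta_b)(\lambda+\beta\|\Delta'\|)+C\theta_a\theta_b(\lambda+\|\Delta'\|)+C\|\xi-\xi'\|/\sqrt D.$$

*Proof.* Let $p$ be optimal for $Z$, and let $p'$ be given by Lemma B.6 for $Z'$. Set $e=p-p'$, $\tilde w=\sum p'_\tau X_\tau$ and $f_\tau=\langle w',X_\tau-X'_\tau\rangle$. Thus $w-\tilde w=\sum e_\tau X_\tau$.

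By (8), $\langle w,w-\tilde w\rangle\le0$ and $\langle w',\sum e_\tau X'_\tau\rangle\ge0$. Hence

$$\|w-\tilde w\|_F^2\le-\langle\tilde w,w-\tilde w\rangle+\Big\langle w',\sum_\tau e_\tau X'_\tau\Big\rangle=\langle w'-\tilde w,w-\tilde w\rangle-\langle e,f\rangle.$$

By (10), $\|e\|\le C\|w-\tilde w\|_F/\sqrt D$. It follows that

$$\|\Delta-\Delta'\|_F\le\|w-w'\|_F\le2\|\tilde w-w'\|_F+C\|f\|/\sqrt D.$$

Write $\dot a_\tau=a_\tau-a'_\tau$ and $\dot b_\tau=b_\tau-b'_\tau$, so that

$$X_\tau-X'_\tau=\dot a_\tau b_\tau'^\top+a'_\tau\dot b_\tau^\top+\dot a_\tau\dot b_\tau^\top.$$

By (5), $\|\mathbf A-\mathbf A'\|_F\|\mathbf B-\mathbf B'\|_F\le2\theta_a\theta_b\sqrt D$. Sum the three terms with weights $p'_\tau$, using (R2) for the first two and (R1) for the third. This gives

$$\|\tilde w-w'\|_F\le C\lambda(\theta_a+\theta_b+\theta_a\theta_b).$$

Similarly,

$$f_\tau=\alpha'(\xi_\tau-\xi'_\tau)+\dot a_\tau^\top\Delta'b'_\tau+a_\tau'^\top\Delta'\dot b_\tau+\dot a_\tau^\top\Delta'\dot b_\tau.$$

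View each term as a vector indexed by $\tau$. By (R3), the two middle terms have norm at most $C\sqrt D(\theta_a+\theta_b)(\lambda+\beta\|\Delta'\|)$. The last has norm at most $2\sqrt D\,\theta_a\theta_b\|\Delta'\|$. ∎

Only $Z'$ has to be regular in Lemma B.7. This is why the constant probability in Lemma B.6 is enough for the next bound.

**Lemma B.8.** *With probability at least $1-3e^{-10L}$, the sample is good and $\|\Delta\|\le C\lambda$.*

*Proof.* Let $m\ge2$ be an integer, which will be fixed at the end as an absolute constant. The constants in Steps 1–3 do not depend on $m$. If $k<m^2$, the claim follows from Lemma B.3. So assume $k\ge m^2$, and let $K$ be the smallest number with $\mathbb P(\|\Delta\|\le K)\ge1/2$.

**Step 1: reduction to the median.** The regular samples with $\|\Delta\|\le K$ have probability at least $0.49$. By (F1), w.h.p. $Z$ is within Euclidean distance $C\sqrt L$ of such a sample $Z'$. Suppose also that $Z$ is good.

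Let $d_\tau$ be the distance between the $\tau$-th triples of $Z$ and $Z'$. Then $\|\dot a_\tau\|\le\sigma_ad_\tau$ and $\|\dot b_\tau\|\le\sigma_bd_\tau$. So $\theta_a,\theta_b\le C\omega\sqrt{L/k}\le C$. By (6) and Lemma B.1, $|\xi_\tau-\xi'_\tau|\le Cs_b\sigma_a\sqrt{kL}\,d_\tau$. With (4) and (A1), this gives

$$\|\xi-\xi'\|/\sqrt D\le CL/\sqrt d\le C/R\le C\lambda.$$

By Lemma B.7, with probability at least $1-3e^{-10L}$ the sample is good and

$$\|\Delta\|\le K':=C(K+\lambda).\tag{12}$$

It remains to prove $K\le C\lambda$. Let $\mathcal A$ be the set of regular samples with $\|\Delta\|\le K'$, so $\mathbb P(\mathcal A)\ge0.98$. By Markov's inequality, under any conditioning, the conditional probability of $\mathcal A$ is at least $3/4$ outside an event of probability $0.08$. We exclude this event in each of the next two steps.

**Step 2: the matrix $\Pi^\perp\Delta$.** This step is empty if $k=d$. Condition on everything except the vectors $\Pi^\perp g_\tau$. Negating all of them multiplies each $X_\tau$ on the left by the orthogonal matrix $\Pi-\Pi^\perp$. It therefore negates $\Pi^\perp\Delta=\Pi^\perp w$. So for fixed unit vectors $v\in\operatorname{range}(\Pi^\perp)$ and $v'\in\mathbb R^d$, the set $\mathcal A\cap\{v^\top\Delta v'\le0\}$ has conditional probability at least $1/4$.

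Let $v$ and $v'$ range over $1/4$-nets of the two unit spheres, giving at most $9^{2d}$ pairs. By (F1) and a union bound, with conditional probability $0.99$ the sample is within distance $C\sqrt d$ of each of these sets, where only the $\Pi^\perp g_\tau$ are moved. For such a move, $\theta_a\le Cs_a\sqrt d/r_a\le C$, $\theta_b=0$ and $\xi=\xi'$. By Lemma B.7, with overall probability at least $0.9$,

$$\|\Pi^\perp\Delta\|\le2\max_{v,v'}v^\top\Delta v'\le C(\lambda+\beta K').\tag{13}$$

**Step 3: the matrix $\Pi\Delta$.** Apply to the $\tau$-th triple an independent Haar rotation $O_\tau\in SO(k)$ of the subspace, acting as the identity on its complement. This preserves the law of the sample and each $\xi_\tau$. Condition on the unrotated sample, and let $\Delta$ and $\mathcal A$ refer to the rotated one.

Replacing every $O_\tau$ by $OO_\tau$ replaces $\Delta$ by $O\Delta O^\top$. Hence the conditional expectation

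$$\mathbb E\big[\|\Delta^\top v\|^2\,\mathbf 1\{\|\Delta\|_F^2\le Ck\eta_0\}\big]$$

is the same for all unit vectors $v$ in the subspace. Summing over an orthonormal basis shows that it is at most $C\eta_0$. The indicator equals one on $\mathcal A$, by Lemma B.3. By Markov's inequality, the set $\mathcal A_v=\mathcal A\cap\{\|\Delta^\top v\|\le C\lambda\}$ has conditional probability at least $1/4$.

Split the subspace into $m$ orthogonal blocks of dimension at most $\lceil k/m\rceil$. Let $\mathcal N$ be the union of $1/2$-nets of their unit spheres. Since $k\ge m^2$, we have $\log|\mathcal N|\le Ck/m$. Decomposing a unit vector along the blocks gives

$$\|\Pi\Delta\|\le2\sqrt m\max_{v\in\mathcal N}\|\Delta^\top v\|.$$

By (F1) and a union bound, with conditional probability $0.99$ each set $\mathcal A_v$ with $v\in\mathcal N$ contains a sample given by rotations $O'_\tau$ such that

$$k\sum_\tau\|O_\tau-O'_\tau\|_F^2\le Ck/m.$$

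The bounds on $\|\Pi a_\tau\|$ and $\|\Pi b_\tau\|$ in Lemma B.1 then give $\theta_a,\theta_b\le C/\sqrt m$, while $\xi=\xi'$. If the sample is good, Lemma B.7 yields $\|\Delta^\top v\|\le C\lambda+C(\beta m^{-1/2}+m^{-1})K'$. So with overall probability at least $0.9$,

$$\|\Pi\Delta\|\le C\sqrt m\,\lambda+C(\beta+m^{-1/2})K'.\tag{14}$$

**Conclusion.** Bounds (13) and (14) hold together with probability at least $0.8$. By the definition of $K$,

$$K\le C\sqrt m\,\lambda+C(\beta+m^{-1/2})(K+\lambda).$$

Choose $m$ and $C_0$ so that $C(\beta+m^{-1/2})\le1/2$. Then $K\le C\lambda$, and (12) proves the lemma. ∎

### B.4 The test error of a fixed matrix

**Lemma B.9.** *Let $\langle V,\Pi\rangle=k$ and $T=\sqrt{k(k\wedge\mathcal I)}$. Then*

$$\operatorname{err}(V)\le8\exp\Big(-c\Big(\frac{T^2}{\|V\|_F^2}\wedge\frac T{\|V\|}\Big)\Big).$$

*Proof.* Write $\mu=\tilde Ru/\sqrt k$ in (3). An error forces at least one of

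$$|u^\top Vu-k|\ge\frac k4,\quad|u^\top Vz'|\ge\frac{\sqrt k\tilde R}4,\quad|z^\top Vu|\ge\frac{\sqrt k\tilde R}4,\quad|z^\top Vz'|\ge\frac{\sqrt M\tilde R^2}4.$$

Each threshold is at least $T/4$, so (F2) gives the claim. ∎

**Lemma B.10.** *If $\langle V,\Pi\rangle=k$, then $\operatorname{err}(V)\ge c\exp(-CM\tilde R^4/\|V\|_F^2)$.*

*Proof.* Write $\mu=\tilde RPg/\|g\|$ with $g$ standard Gaussian in $\mathbb R^k$. Then $\mu^\top V\mu\le\tilde R^2$ exactly when $G:=g^\top(P^\top VP-I_k)g\le0$. The variable $G$ is a centered Gaussian quadratic form, so $\mathbb EG^4\le15(\mathbb EG^2)^2$. Either $G$ vanishes identically, or the Cauchy–Schwarz and Hölder inequalities give

$$\mathbb P(G\le0)\ge\frac{(\mathbb E|G|)^2}{4\,\mathbb EG^2}\ge\frac{(\mathbb EG^2)^2}{4\,\mathbb EG^4}\ge\frac1{60}.$$

Fix $\mu$ with $\mu^\top V\mu\le\tilde R^2$, and let $a=\sqrt M\mu+z$. With probability at least $1/2$, $a^\top V\mu\le\sqrt M\tilde R^2$. If $\varsigma_i$ are the singular values of $V$, then for $\theta>0$,

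$$\mathbb Ee^{-\theta\|V^\top a\|^2}\le\prod_i(1+2\theta\varsigma_i^2)^{-1/2}\le(1+2\theta\|V\|_F^2)^{-1/2}.$$

Taking $\theta=60/\|V\|_F^2$ gives $\mathbb P(\|V^\top a\|^2\le\|V\|_F^2/60)\le e/11<1/4$. So with probability at least $1/4$ over $z$, the conditional error $\Phi(-a^\top V\mu/\|V^\top a\|)$ is at least $\Phi(-\sqrt{60M}\tilde R^2/\|V\|_F)$. ∎

**Lemma B.11.** *Let $V=\Pi+U$, where $\|U\|\le\kappa$, $\|U\|_F\le\kappa\sqrt k$ and $0<\kappa\le1/8$. Then every $\mu$ of norm $\tilde R$ in the subspace satisfies $\operatorname{err}_\mu(V)\le(\operatorname{err}^*)^{1-C\kappa^{1/3}}$.*

*Proof.* Write $\operatorname{err}^*=\Phi(-x_*)=e^{-J}$. By Remark 2.4,

$$J\ge\log2,\qquad0\le x_*\le\tilde R\wedge\sqrt{2J},\qquad\mathcal I\le CJ.$$

Let $a=\sqrt M\mu+z$ and $b=\mu+z'$, so that an error is the event $a^\top Vb\le0$. Put $S^2=\mathbb E\|\Pi a\|^2=M\tilde R^2+k$ and $t=\kappa^{-1/3}J\ge1$. Note that $\sqrt M\tilde R^2\le S\sqrt{\mathcal I}\le CS\sqrt t$.

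By (F1) and (F2), except with probability $Ce^{-t}$, we have $S\le\|\Pi a\|+C\sqrt t$ and

$$|a^\top Ub|\le C\kappa\big(\sqrt M\tilde R^2+\tilde R\sqrt{Mt}+\sqrt{kt}+t\big)\le C\kappa\big(\|\Pi a\|\sqrt t+t\big).$$

Let $r=C'\sqrt{\kappa t}$ for a large absolute constant $C'$. The last expression is at most $r\|\Pi a\|$ whenever $\|\Pi a\|\ge r$. Therefore

$$\operatorname{err}_\mu(V)\le\mathbb P\big(a^\top\Pi b\le r\|\Pi a\|\big)+\mathbb P\big(\|\Pi a\|\le r\big)+Ce^{-t}.\tag{15}$$

Let $\pi(a)=\mathbb P(a^\top\Pi b\le0\mid a)$, whose mean is $\operatorname{err}^*$. The first term in (15) equals $\mathbb E\,\Phi(\Phi^{-1}(\pi(a))+r)$. The map $\pi\mapsto\Phi(\Phi^{-1}(\pi)+r)$ is concave, since its derivative $\exp(-r\Phi^{-1}(\pi)-r^2/2)$ is decreasing. By Jensen's inequality, the first term is at most $\Phi(-x_*+r)$.

The coordinate of $a$ along $\mu$ is Gaussian with unit variance and mean $\sqrt M\tilde R\ge x_*$. So the second term is at most $\Phi(-x_*+r)-\Phi(-x_*-r)$.

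Set $q=r(1+x_*+r)\le C\kappa^{1/3}J$. By (F4), these two terms sum to at most

$$\operatorname{err}^*(2e^q-e^{-q})\le\operatorname{err}^*e^{3q}.$$

Finally, $Ce^{-t}\le C\kappa^{1/3}\operatorname{err}^*$, because $J\ge\log2$. Hence (15) is at most $\operatorname{err}^*e^{C\kappa^{1/3}J}$. ∎

### B.5 Proofs of Theorems 3.1 and 3.2

For a good sample, $\alpha\ge1/2$. So $w\ne0$, problem (2) is feasible, and $V=w/\alpha$ is a positive multiple of $W_{\rm MM}$. By Lemma B.3,

$$\langle V,\Pi\rangle=k,\qquad\|V-\Pi\|_F^2\le Ck\eta_0,\qquad\|V\|_F^2\le Ck/\rho.$$

**Theorem 3.2.** The sample is good with probability at least $1-\delta$. Apply Lemma B.9, using $\|V\|\le\|V\|_F$ and the inequality $t^2\wedge t\ge t-1$. The claim follows because $T/\|V\|_F\ge c\sqrt{\rho(k\wedge\mathcal I)}$. ∎

**Theorem 3.1.** We work on the event of Lemma B.8, which has probability at least $1-3e^{-10L}\ge1-\delta$. Part (a) follows from that lemma and the display above.

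If $B\ge C_0B^*$, then $\eta\le C_0^{-1}+C_0^{-1/2}$. For large $C_0$, Lemma B.11 applies with $\kappa=C\sqrt\eta$, and the resulting exponent $1-C\eta^{1/6}$ is at least $1/2$. With Remark 2.4, this proves (b).

For the upper bound in (c), part (a) gives $\|V\|\le C/\rho$. Since $T\ge k\wedge\mathcal I$, both terms in the exponent of Lemma B.9 are at least $c\rho(k\wedge\mathcal I)$. For the lower bound, combine $\operatorname{err}(V)\ge\operatorname{err}^*\ge\Phi(-\tilde R)$ with Lemma B.10 and the estimate $\|V\|_F^2\ge ck/\rho$ from Lemma B.3. ∎

## Appendix C. Additional Lemmas

**(F1) Concentration of measure** ([12, Chapter 5] and [14, Theorem 5.17]). Let $k\ge3$. Consider either of the following spaces:

- a finite product of standard Gaussian spaces and uniform spheres $\sqrt k\,\mathbb S^{k-1}$, with the Euclidean distance;
- a finite product of copies of $SO(k)$ with Haar measure, with distance $(k\sum_\tau\|O_\tau-O'_\tau\|_F^2)^{1/2}$.

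For $t\ge1$, every 1-Lipschitz function is within $C\sqrt t$ of its mean with probability at least $1-e^{-t}$. Applied to the distance from a set of probability at least $1/4$, this shows that a random point is within $C\sqrt t$ of the set with probability at least $1-e^{-t}$.

**(F2) Hanson–Wright inequality** ([1]; see also [22, Section 6.2] and [7]). Let $u$ be uniform on the sphere of radius $\sqrt k$ in the subspace, and let $g,h$ be standard Gaussian, all independent. For a fixed matrix $U$, each of $u^\top Uu-\langle U,\Pi\rangle$, $u^\top Uh$ and $g^\top Uh$ exceeds $t$ in absolute value with probability at most

$$2\exp\Big(-c\Big(\frac{t^2}{\|U\|_F^2}\wedge\frac t{\|U\|}\Big)\Big).$$

**(F3) Norms of random matrices** ([22, Theorem 4.6.1]). Let an $n\times j$ matrix have independent columns that are standard Gaussian or uniform on $\sqrt n\,\mathbb S^{n-1}$. For $t\ge1$, its operator norm is at most $C(\sqrt n+\sqrt j+\sqrt t)$ with probability at least $1-e^{-t}$.

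**(F4) Gaussian tail ratios.** For $x\in\mathbb R$ and $r\ge0$, we have $\Phi(-x+r)\le\Phi(-x)\,e^{r(1+x_+)}$. This follows by integrating the Mills ratio bound $\Phi'(t)/\Phi(-t)\le1+t_+$ over $[x-r,x]$.
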